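\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\Hh}{{\mathcal H}}
\newcommand{\g}{{\mathfrak g}}
\newcommand{\pb}{{\mathbf p}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

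\title[A multiscale Cram\'er-Rao inequality]{A multiscale Cram\'er-Rao inequality on singular statistical models and its converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix a possibly degenerate metric $\g$ of diameter at most $\pi/2$ on a finite dimensional manifold, and a real function $f$. We determine, up to an absolute factor, the variance bounds that an unbiased estimator of $f$ can satisfy in some $2$-integrable statistical model with Fisher metric at most $\g$. Necessity comes from a Cram\'er-Rao inequality for all trimmed means of the estimator at once, and sufficiency from a Poisson construction. As an application we show that on the flat torus $\T^n$ the averaged Cram\'er-Rao bound $\|\nabla f\|_2^2$ can be attained up to a constant factor, for all smooth $f$, only for $n=1$. For $n\ge2$ the worst case is given, up to absolute constants, by the squared Lorentz norm $\|\nabla f\|_{2,1}^2$.
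\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

The Cram\'er-Rao inequality bounds the variance of an estimator in terms of its mean and the Fisher metric. Jost, L\^e and Schwachh\"ofer \cite{JLS2017} proved it on all $2$-integrable statistical models, including the singular ones. For a real statistic $T$ with locally bounded second moment and mean $f(\xi)=\E_\xi T$, their theorem reads
\begin{equation}\label{eq:CR}
\Var_\xi T\ \ge\ \|df\|^2_{\hat\g^{-1}}(\xi),
\end{equation}
where $\hat\g$ is the reduced Fisher metric, that is, the Fisher metric $\g$ modulo its kernel.

In this paper we ask how far (\ref{eq:CR}) can be improved if $\g$ and $f$ remain the only data. We call a function $V$ \emph{attainable} if some model with Fisher metric at most $\g$ carries a statistic with mean $f$ and variance at most $V$. The best possible inequality is then a description of the attainable functions. We treat real statistics and finite dimensional parameter manifolds. The metric may be degenerate, and our constants do not depend on the dimension.

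The starting point is that the trimmed means of $T$ at different levels draw on almost orthogonal parts of the score. Their Cram\'er-Rao inequalities can therefore be added up. We construct functions $f_v$, $v>0$, with
\begin{equation}\label{eq:intro}
f_v(\xi)=f(\xi)\ \text{ whenever }\E_\xi T^2\le v,\qquad \int_0^\infty (df_v)^2\,\frac{dv}{v^2}\le 8\,\g .
\end{equation}
Our main theorem says that a slightly more precise form of (\ref{eq:intro}) is the only obstruction: if the diameter is at most $\pi/2$, it characterizes the attainable functions up to an absolute factor. This applies in a neighborhood of any point, singular or not.

We draw two consequences. The first concerns the known inequality which compares the means and variances at two parameters through the Hellinger distance \cite{Nishiyama2020, DS2020}. Consider a flat torus or a bounded convex domain, with $f$ of class $C^1$ and $V$ continuous and positive up to the boundary. Then the two-point inequality implies that $V$ is attainable up to a factor of order $1+\log(\max V/\min V)$. For unbiased estimation of a single real parameter the logarithm can be removed. In general it cannot, and no inequality involving the variance at a bounded number of points suffices.

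The second concerns the average variance on the flat torus $\T^n$, for which (\ref{eq:CR}) gives the lower bound $\|\nabla f\|_2^2$. For $n=1$ and $f\in C^1$, a suitable model attains this bound up to an absolute factor. For $n\ge2$ there are smooth $f$ for which \emph{every} model misses it by an arbitrarily large factor, and the two-point inequality does not detect this. Given an upper bound for the distribution of $|\nabla f|$, the worst case is comparable to the square of its Lorentz $L^{2,1}$-norm.

The plan is as follows. Section \ref{sec:trim} introduces trimmed means and proves the multiscale inequality (Theorem \ref{thm:multi}). Section \ref{sec:converse} constructs the models for the converse and gives the characterization (Theorem \ref{thm:main}). Section \ref{sec:two} treats the two-point inequality (Theorem \ref{thm:two}). Section \ref{sec:average} treats the average variance (Theorem \ref{thm:average}) and ends with a comparison with earlier work and a summary.

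\medskip

{\bf Notations}. The letter $C$ denotes positive absolute constants. We write $a_\pm=\max(\pm a,0)$ and $\T^n=\R^n/\Z^n$. The Lebesgue measure of a set $A$ is $|A|$, and $h^*$ is the decreasing rearrangement of $|h|$. We put
\[
\Hh:=L^2\big((0,\infty),\,v^{-2}dv\big).
\]

\section{Trimmed means and a multiscale Cram\'er-Rao inequality}\label{sec:trim}

In this section we define attainable functions and truncations (Definitions \ref{def:att}, \ref{def:trunc}). Then we show that the trimmed means of any statistic form a truncation whose energy is controlled by the Fisher metric.

\subsection{Attainable functions and truncations}

Throughout, $M$ is a connected finite dimensional manifold without boundary, $\g$ is a continuous positive semi-definite quadratic form on $TM$, and $d_\g$ is the associated length pseudo-distance.

A statistical model $(M,\Om,\pb)$ is dominated by a finite measure $\mu$ \cite[\S2.1]{JLS2017}, so that $\pb(\xi)=\psi_\xi^2\mu$ with $\psi_\xi\ge0$. It is \emph{$2$-integrable} if $\psi:M\to L^2(\mu)$ is a $C^1$-map. In this case $d\psi(X)=\frac12(\partial_X\log\pb)\,\psi_\xi$ for $X\in T_\xi M$. In particular $d\psi(X)$ vanishes a.e.\ on $\{\psi_\xi=0\}$, and the Fisher metric is
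\[
\g^\pb(X,X)=4\|d\psi(X)\|^2 .
\]

\begin{definition}\label{def:att}
Let $f:M\to\R$. A function $V:M\to[0,\infty)$ is \emph{attainable} for $(\g,f)$ if there are a $2$-integrable statistical model $(M,\Om,\pb)$ with $\g^\pb\le\g$ and a measurable $T:\Om\to\R$ such that $\E_\xi T=f(\xi)$ and $\Var_\xi T\le V(\xi)$ for all $\xi\in M$.
\end{definition}

In the notation of \cite{JLS2017}, $T$ is a coordinate $\varphi^l\circ\hat\sigma$ of an estimator and $f=\varphi^l_{\hat\sigma}$, so that any bias is included in $f$. The requirement $\g^\pb=\g$ is discussed in Remark \ref{rem:equal}.

\begin{definition}\label{def:trunc}
A \emph{$V$-truncation} of $f$ consists of a constant $c$ and two $C^1$-maps $F^\pm:M\to\Hh$ such that for each $\xi\in M$
\begin{enumerate}
\item the functions $v\mapsto F_v^\pm(\xi)$ are nonnegative and nondecreasing;
\item for $v>V(\xi)$ they are constant, and $c+F_v^+(\xi)-F_v^-(\xi)=f(\xi)$.
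\end{enumerate}
Its \emph{energy} is the quadratic form $X\mapsto\|dF^+(X)\|_\Hh^2+\|dF^-(X)\|_\Hh^2$.
\end{definition}

Replacing $F_v^\pm$ by $F^\pm_{v/L}$ gives an $LV$-truncation and divides the energy by $L$.

\subsection{Trimmed means}

Fix a measurable function $Y:\Om\to[0,\infty)$ and let $k_\lambda:=(Y-\lambda Y^2)_+$ for $\lambda\ge0$. For $\psi\in L^2(\mu)$ and $v>0$ we define
\begin{equation}\label{eq:tau}
\tau_v(\psi):=\inf_{\lambda>0}\Phi_{v,\psi}(\lambda),\qquad \Phi_{v,\psi}(\lambda):=\lambda v+\int k_\lambda\psi^2\,d\mu .
\end{equation}
This is nonnegative and nondecreasing in $v$. To locate the infimum, put $\rho_\psi:=Y^2\psi^2\mu$ and
\[
y_v(\psi):=\sup\{y>0:\rho_\psi(Y<y)\le v\}\in(0,\infty],\qquad \lambda_v(\psi):=1/y_v(\psi).
\]
Then $\rho_\psi(Y<y_v)\le v$, and $\rho_\psi(Y\le y_v)\ge v$ if $y_v<\infty$. The function $\Phi_{v,\psi}$ is convex, with left and right derivatives $v-\rho_\psi(Y\le1/\lambda)$ and $v-\rho_\psi(Y<1/\lambda)$. Hence for $\eps>0$ its minimum on $[\eps,\infty)$ is attained at $\max(\eps,\lambda_v)$. In particular, by monotone convergence,
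\begin{equation}\label{eq:stat}
\tau_v(\psi)=\int Y\psi^2d\mu\qquad\text{if }\int Y^2\psi^2d\mu\le v.
\end{equation}
If the law of $Y$ has no atoms, then $\tau_v=\int_{Y<y_v}Y\psi^2d\mu$. Thus we discard the largest values of $Y$ until the second moment has dropped to $v$.

The derivative of $\tau_v$ will be expressed by the linear operator
\[
(D_\psi w)(v):=\int k_{\lambda_v(\psi)}\,\psi\, w\,d\mu,\qquad w\in L^2(\mu).
\]

\begin{lemma}\label{lem:hardy}
We have $\|k_{\lambda_v(\psi)}\psi\|^2\le v$ and $\|D_\psi w\|_\Hh\le2\|w\one_{Y>0}\|$.
\end{lemma}

\begin{proof}
The first claim follows from $0\le k_{\lambda_v}\le Y\one_{Y<y_v}$. Let $G=|w|/(Y|\psi|)$ on $\{Y\psi\ne0\}$, and let $G^*$ be its decreasing rearrangement with respect to the $\sigma$-finite measure $\rho_\psi$. Since $\rho_\psi(Y<y_v)\le v$,
\[
|(D_\psi w)(v)|\le\int_{Y<y_v}G\,d\rho_\psi\le\int_0^vG^*(s)\,ds .
\]
Hardy's inequality $\int_0^\infty(\int_0^vG^*)^2v^{-2}dv\le4\int_0^\infty(G^*)^2$ now gives
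\[
\|D_\psi w\|_\Hh^2\le4\int G^2d\rho_\psi\le4\|w\one_{Y>0}\|^2. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:path}
For every $C^1$-curve $(\psi_t)_{t\in[0,1]}$ in $L^2(\mu)$ and every $v>0$,
\begin{equation}\label{eq:path}
\tau_v(\psi_1)-\tau_v(\psi_0)=2\int_0^1(D_{\psi_t}\dot\psi_t)(v)\,dt .
\end{equation}
Moreover, $v\mapsto\tau_v(\psi)$ belongs to $\Hh$ for all $\psi\in L^2(\mu)$.
\end{lemma}

\begin{proof}
The integrand is jointly measurable in $(t,v)$, because the sets $\{y_v(\psi_t)\ge y\}=\{\rho_{\psi_t}(Y<y)\le v\}$ are closed.

For $\lambda\ge\eps$ we have $k_\lambda\le1/(4\eps)$, so the functions $t\mapsto\Phi_{v,\psi_t}(\lambda)$ are $C^1$ and uniformly Lipschitz. Their minimum over $\lambda\ge\eps$ is Lipschitz. At an interior point of differentiability, its derivative equals that of any member of the family attaining the minimum there. It is therefore
\[
2\int k_{\max(\eps,\lambda_v(\psi_t))}\,\psi_t\dot\psi_t\,d\mu .
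\]
As $k_\lambda$ decreases in $\lambda$, this is bounded in absolute value by $2\sqrt v\|\dot\psi_t\|$, and it tends to $2(D_{\psi_t}\dot\psi_t)(v)$ as $\eps\to0$. Dominated convergence proves (\ref{eq:path}). For the last claim take $\psi_t=t\psi$, and use $\tau_v(0)=0$, Minkowski's inequality and Lemma \ref{lem:hardy}.
\end{proof}

\begin{lemma}\label{lem:cont}
If $\psi_n\to\psi$ and $w_n\to w$ in $L^2(\mu)$, and $w=0$ a.e.\ on $\{\psi=0\}$, then $D_{\psi_n}w_n\to D_\psi w$ in $\Hh$.
\end{lemma}

\begin{proof}
The function $w\one_{Y>0}$ is an $L^2$-limit of functions $b\psi$, where $b$ is bounded and vanishes outside a set $\{1/R\le Y\le R\}$. By the uniform bound in Lemma \ref{lem:hardy}, it suffices to show that $D_{\psi_n}(b\psi_n)\to D_\psi(b\psi)$ for such $b$.

We have $\rho_{\psi_n}(Y<y)\to\rho_\psi(Y<y)$ for all finite $y$. Hence $\lambda_v(\psi_n)\to\lambda_v(\psi)$ at every continuity point of the monotone function $v\mapsto\lambda_v(\psi)$. Since $|k_\lambda-k_{\lambda'}|\le R^2|\lambda-\lambda'|$ where $b\neq0$, we get convergence for a.e.\ $v$. Finally, $Y\le R\min(Y^2,1)$ where $b\ne0$, so that
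\[
|D_{\psi_n}(b\psi_n)(v)|\le R\|b\|_\infty\min(v,\|\psi_n\|^2).
\]
As $\min(v,1)\in\Hh$, dominated convergence applies.
\end{proof}

\subsection{The multiscale inequality}

\begin{theorem}[Multiscale Cram\'er-Rao inequality]\label{thm:multi}
Let $(M,\Om,\pb)$ be a $2$-integrable statistical model with $\g^\pb\le\g$. Let $T$ be a real statistic with $W(\xi):=\E_\xi T^2<\infty$ for all $\xi$, and with mean $f$. Let $F_v^\pm(\xi)$ be the trimmed mean $\tau_v(\psi_\xi)$ of $Y=T_\pm$, and put $f_v:=F^+_v-F^-_v$.
\begin{enumerate}
\item The maps $F^\pm$, with $c=0$, form a $W$-truncation of $f$ of energy at most $4\g$.
\item Each $f_v$ is $\sqrt{2v}$-Lipschitz for $d_\g$ and equals $f$ on $\{W\le v\}$. Along every $C^1$-curve $\gamma:[0,1]\to M$,
\begin{equation}\label{eq:curve}
\int_0^\infty\int_0^1\Big|\frac d{dt}f_v(\gamma_t)\Big|^2dt\,\frac{dv}{v^2}\le8\int_0^1\g(\dot\gamma_t,\dot\gamma_t)\,dt .
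\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By (\ref{eq:stat}), $F^\pm_v(\xi)=\E_\xi T_\pm$ for $v\ge W(\xi)$. Let $D^\pm$ be the operators belonging to $T_\pm$. By Lemma \ref{lem:cont}, the maps $X\mapsto2D^\pm_{\psi_\xi}d\psi(X)$ are continuous from $TM$ to $\Hh$. By Lemma \ref{lem:path}, their integrals along curves are the increments of $F^\pm$. So $F^\pm$ are $C^1$-maps with these differentials. By Lemma \ref{lem:hardy}, the energy is at most
\[
16\|d\psi(X)\one_{T>0}\|^2+16\|d\psi(X)\one_{T<0}\|^2\le4\g(X,X).
\]
This proves (1). Together with (\ref{eq:path}) and Fubini's theorem it gives (\ref{eq:curve}). Finally, (\ref{eq:path}) and the first bound in Lemma \ref{lem:hardy} yield, for $\psi_t=\psi_{\gamma_t}$ and a.e.\ $t$,
\[
\Big|\frac d{dt}f_v(\gamma_t)\Big|\le2\sqrt v\big(\|\dot\psi_t\one_{T>0}\|+\|\dot\psi_t\one_{T<0}\|\big)\le\sqrt{2v\,\g(\dot\gamma_t,\dot\gamma_t)}. \qedhere
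\]
\end{proof}

\begin{remark}
Let $W$ be locally bounded, and subtract a constant from $T$ so that $f(\xi)=0$ at a given point $\xi$. Then the range $v>W(\xi)$ contributes exactly $(df)^2/\Var_\xi T$ to the integral in (\ref{eq:intro}) at $\xi$. This part is (\ref{eq:CR}), up to the constant. The new information lies in the range $v<W(\xi)$. There $f_v$ has to interpolate between the values of $f$ at other parameters, where the second moment is smaller.
\end{remark}

\section{Poisson models and the converse}\label{sec:converse}

In this section we construct a model and an estimator from a truncation, and we prove the main theorem. We also derive a form of the construction which starts from Lipschitz functions and is used in the later sections.

\subsection{A Poisson construction}

\begin{proposition}\label{prop:poisson}
Let $I$ be countable and let $u=(u_i):M\to\ell^2(I)$ be a $C^1$-map with all $u_i\ge0$. Let $c_i\in\R$ be such that
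\[
S(\xi):=\sum_{i:\,u_i(\xi)>0}c_i^2<\infty\qquad\text{for all }\xi\in M.
\]
Then there is a $2$-integrable statistical model with Fisher metric $\sum_i(du_i)^2$ which carries a statistic with mean $\sum_ic_iu_i$ and variance $9S$.
\end{proposition}

\begin{proof}
For $a\ge0$ let $r(a)\in L^2((0,\infty),dx)$ be the function $(a^4xe^{-ax})^{1/2}$. The curve $r$ is $C^1$ for $a>0$, and there
\begin{equation}\label{eq:gamma}
\|r(a)\|^2=a^2,\quad\int xr(a)^2dx=2a,\quad\int x^2r(a)^2dx=6,\quad4\|r'(a)\|^2=6 .
\end{equation}
The last identity is $\int_0^\infty(4-y)^2ye^{-y}dy=6$. In particular $r$ is Lipschitz on $[0,\infty)$.

Let $E=I\times(0,\infty)$, with the product $\kappa$ of counting and Lebesgue measure, and put $\zeta_\xi:=(r(u_i(\xi)/\sqrt6))_{i\in I}\in L^2(\kappa)$. Each component is $C^1$ in $\xi$, since $du_i=0$ wherever $u_i=0$. The tails of $u$ and $du$ in $\ell^2$ are uniformly small on compact sets, and by (\ref{eq:gamma}) so are those of $\zeta$ and of its componentwise derivative. Hence $\zeta$ is a $C^1$-map and $4\|d\zeta\|^2=\sum(du_i)^2$.

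Let $\pb(\xi)$ be the law of the Poisson process with the finite intensity $\zeta_\xi^2\kappa$. On $\Om=\bigsqcup_{m\ge0}E^m$, with the $\sigma$-finite measure $\sum_m\kappa^{\otimes m}/m!$, the square root of its density is $\Psi(\zeta_\xi)$, where
\[
\Psi(\zeta)=e^{-\|\zeta\|^2/2}\,(\zeta^{\otimes m})_{m\ge0}.
\]
The $m$-th term of this power series has norm $\|\zeta\|^m/\sqrt{m!}$, so $\Psi$ is smooth. Its differential is isometric, because $\la\Psi(\zeta),\Psi(\zeta')\ra=e^{-\|\zeta-\zeta'\|^2/2}$. Thus the model is $2$-integrable and has the stated Fisher metric.

Let $T$ be the sum of $\frac{\sqrt6}2c_ix$ over the points $(i,x)$ of the process. Its mean and variance are the integrals of this function and of its square against the intensity (Campbell's formulas, \cite[\S3.2]{Kingman1993}). By (\ref{eq:gamma}) these equal $\sum c_iu_i$ and $9S$. The first series converges absolutely by the Cauchy-Schwarz inequality.
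\end{proof}

\subsection{A characterization of attainable functions}

To pass from variances to second moments we use the two-point inequality. It follows from \cite[Theorem 1]{Nishiyama2020}, and we include a short proof.

\begin{lemma}\label{lem:two}
If $V$ is attainable and $d_\g(\xi,\eta)<\pi$, then
\begin{equation}\label{eq:tan}
|f(\xi)-f(\eta)|\le\big(\sqrt{V(\xi)}+\sqrt{V(\eta)}\big)\tan\frac{d_\g(\xi,\eta)}2 .
\end{equation}
\end{lemma}

\begin{proof}
The angle $\vartheta$ between the unit vectors $\psi_\xi$ and $\psi_\eta$ is at most $d_\g(\xi,\eta)/2$. The vector $e_\xi=(T-f(\xi))\psi_\xi$ is orthogonal to $\psi_\xi$, so $|\la e_\xi,\psi_\eta\ra|\le\sqrt{V(\xi)}\sin\vartheta$. The same holds with $\xi,\eta$ interchanged, and
$(f(\xi)-f(\eta))\cos\vartheta=\la\psi_\xi,e_\eta\ra-\la e_\xi,\psi_\eta\ra$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\g$ be a continuous positive semi-definite metric on a connected finite dimensional manifold $M$ without boundary. Let $f:M\to\R$ and $V:M\to[0,\infty)$.
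\begin{enumerate}
\item If $(M,d_\g)$ has diameter $\delta<\pi$ and $V$ is attainable, then $f$ has a $4\cos^{-2}(\delta/2)\,V$-truncation of energy at most $\g$. For $\delta\le\pi/2$ the factor is at most $8$.
\item If $f$ has a $V$-truncation of energy at most $\g$, then $288\,V$ is attainable.
\end{enumerate}
\end{theorem}

\begin{proof}
1. By Lemma \ref{lem:two}, the compact intervals with centers $f(\xi)$ and radii $\tan(\delta/2)\sqrt{V(\xi)}$ intersect pairwise. Hence they have a common point $c$, and $\E_\xi(T-c)^2\le\cos^{-2}(\delta/2)V(\xi)$. Apply Theorem \ref{thm:multi} to $T-c$ and rescale $v$ by $4$.

2. For $F\in\Hh$ and $k\in\Z$, let $m_k(F)$ be the average of $F$ over $(4^k,4^{k+1}]$ with respect to $v^{-2}dv$. This interval has mass $\frac344^{-k}$, so $\sum_k4^{-k}m_k(F)^2\le\frac43\|F\|_\Hh^2$. By the triangle inequality, the linear map
\[
F\longmapsto\big(12^{-1/2}\,2^{-k}(m_{k+1}(F)-m_k(F))\big)_{k\in\Z}
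\]
is a contraction from $\Hh$ to $\ell^2(\Z)$. Applying it to $F^\pm$ we obtain a $C^1$-map $u=(u_k^\pm)$ into $\ell^2$ with $\sum(du_k^\pm)^2\le\g$. By monotonicity $u_k^\pm\ge0$, and $u_k^\pm(\xi)=0$ if $4^k\ge V(\xi)$.

Put $c_k^\pm=\pm\sqrt{12}\,2^k$. As $m_k(F)\to0$ for $k\to-\infty$, the sum $\sum c_k^\pm u_k^\pm$ telescopes to $f-c$. Moreover $S\le24\sum_{4^k<V}4^k\le32V$. Now apply Proposition \ref{prop:poisson} and add $c$ to the statistic.
\end{proof}

\begin{example}
Part (1) fails for $\delta=\pi$, whatever the factor. The Bernoulli model on $(0,1)$ has diameter $\pi$, and $V(\theta)=\theta(1-\theta)$ is attainable for $f(\theta)=\theta$. For any $LV$-truncation, the values of $F^+-F^-$ at $\theta$ and $1-\theta$ have squared distance at least $(1-2\theta)^2/(LV(\theta))$ in $\Hh$. This is unbounded, whereas energy at most $\g$ would bound it by $2\pi^2$.
\end{example}

\begin{remark}\label{rem:equal}
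All our models come from Proposition \ref{prop:poisson}. Replacing $(u_i,c_i)$ by $(u_i/\sqrt2,\sqrt2c_i)$ doubles the variance and gives $\g^\pb\le\g/2$. If $\g$ is positive definite, then $(M,\g-\g^\pb)$ has an isometric $C^1$-immersion $\iota$ into a Euclidean space \cite{Nash1954}. An additional independent observation with law $N(\iota(\xi),\mathrm{Id})$ makes the Fisher metric equal to $\g$.

If $\g$ is the Fisher metric of a singular $2$-integrable model, we can instead observe that model independently with probability $1/2$. The resulting Fisher metric lies between $\g/2$ and $\g$, and so has the same essential tangent spaces $T_\xi M/\ker\g$.
\end{remark}

\subsection{Lipschitz decompositions}

By a \emph{flat domain} we mean $\T^n$ or a bounded convex open subset of $\R^n$, with the Euclidean metric as $\g$. We write $|x-y|$ for the distance in both cases.

\begin{lemma}\label{lem:lip}
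Let $M$ be a flat domain, $f\in C^1(\overline M)$, and let $V>0$ be continuous on $\overline M$. Suppose that $f=\sum_{k=0}^Kc_ku_k$ with constants $c_k>0$ and Lipschitz functions $u_k$ on $\overline M$ such that $\sum_k|\nabla u_k|^2\le1$ a.e.\ and
\[
c_0^2+\sum_{k\ge1}c_k^2\,\one_{\supp u_k}\le V .
\]
Then $90\,V$ is attainable.
\end{lemma}

\begin{proof}
On $\T^n$ let $P_\eps$ be convolution with a nonnegative mollifier of radius $\eps$. On a convex domain let $P_\eps h(x)=\int h((1-\eps)x+\eps y)\omega(y)dy$, where $\omega$ is a smooth probability density with compact support in $M$. The functions $P_\eps((u_k)_\pm)$ are smooth and nonnegative. By Jensen's inequality, the sum of their squared gradients is at most $1$. We give them the coefficients $\pm c_k$.

For small $\eps$ the remainder $e=f-P_\eps f$ satisfies $|\nabla e|\le c_0$. We add the function $(e+\|e\|_\infty)/c_0$ with coefficient $c_0$. This family represents $f$ up to a constant, and the sum of its squared gradients is at most $2$.

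By compactness, the assumed inequality persists with $2V$ in place of $V$ when the supports are replaced by sufficiently small neighborhoods. So $S\le2\cdot2V+V=5V$ for small $\eps$. Divide the functions by $\sqrt2$, multiply the coefficients by $\sqrt2$, and apply Proposition \ref{prop:poisson}.
\end{proof}

\section{How much the two-point inequality misses}\label{sec:two}

In this section $M$ is a flat domain, $f\in C^1(\overline M)$, and $\sigma>0$ is continuous on $\overline M$. We consider the condition
\begin{equation}\label{eq:H}
|f(x)-f(y)|\le|x-y|\,(\sigma(x)+\sigma(y))\qquad\text{for all }x,y\in\overline M .
\end{equation}
It says that $\sigma$ is a gradient of $f$ in the sense of Haj\l asz \cite{Hajlasz1996}. If the diameter is at most $\pi/2$, it is (\ref{eq:tan}) for $V=\sigma^2$, up to a factor $2$, and it is necessary for $\sigma^2$ to be attainable. We determine how far it is from being sufficient.

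\subsection{Two sufficient conditions}

Put $t_k=2^k\min\sigma$ and $A_k=\{\sigma\le t_k\}\ne\emptyset$. Let $K\ge0$ be the least integer with $A_K=\overline M$. Given functions $f_0,\dots,f_K$ with $f_k=f$ on $A_k$, we write
\begin{equation}\label{eq:dec}
f=\sum_{k=0}^Kh_k,\qquad h_0=f_0,\quad h_k=f_k-f_{k-1},\qquad\supp h_k\subset\{2\sigma\ge t_k\}.
\end{equation}

\begin{proposition}\label{prop:weights}
Assume (\ref{eq:H}). If $a_0,\dots,a_K>0$ and $\sum a_k\le1$, then every continuous majorant on $\overline M$ of the function
\[
U_a:=810\sum_{k=0}^K\frac{t_k^2}{a_k}\,\one_{\{2\sigma\ge t_k\}}
\]
is attainable.
\end{proposition}

\begin{proof}
The restriction of $f$ to $A_k$ is $2t_k$-Lipschitz. Its McShane extension $f_k(x)=\min_{y\in A_k}(f(y)+2t_k|x-y|)$ is $2t_k$-Lipschitz too, so $h_k$ is $3t_k$-Lipschitz. Apply Lemma \ref{lem:lip} with $c_k=3t_k/\sqrt{a_k}$ and $u_k=h_k/c_k$.
\end{proof}

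Since $U_a$ is bounded and upper semicontinuous, it is a decreasing limit of such majorants.

\begin{proposition}\label{prop:one}
Let $M$ be an interval or the circle. Assume that
\begin{equation}\label{eq:H1}
\int_J|f'|\le|J|\,(\sigma(x)+\sigma(y))
\end{equation}
for every arc $J$ with endpoints $x,y$, the full circle included. Then $C\sigma^2$ is attainable.
\end{proposition}

\begin{proof}
Call a component $Q$ of $\overline M\setminus A_k$ a \emph{$k$-gap} if both its endpoints lie in $A_k$. For $k=K-1,\dots,0$, in this order, and for all $k$-gaps $Q$, we choose pairwise disjoint measurable sets
\[
E_{k,Q}\subset Q,\qquad|E_{k,Q}|=\frac1{4t_k}\int_Q|f'| .
\]
This is possible. Indeed, a $j$-gap with $j\ge k$ lies in $Q$ or is disjoint from it, so by (\ref{eq:H1}) the total measure required inside $Q$ at the levels $j\ge k$ is at most
\[
\sum_{j\ge k}\frac1{4t_j}\int_Q|f'|\le\frac1{2t_k}\int_Q|f'|\le|Q|.
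\]

Extend $f|_{A_k}$ to a function $f_k$ as follows. On a $k$-gap $Q$, it joins the boundary values with a derivative which is constant on $E_{k,Q}$ and zero elsewhere. On the remaining components, at the ends of the interval, it is constant. Then $f_k$ is $4t_k$-Lipschitz. A.e.\ on $A_k$ we have $|f_k'|=|f'|\le2\sigma$. As the sets $E_{k,Q}$ are disjoint,
\[
\sum_kt_k^{-2}|f_k'|^2\le16+\sum_{t_k\ge\sigma}4\sigma^2t_k^{-2}<25\qquad\text{a.e.}
\]
Hence $\sum t_k^{-2}|h_k'|^2\le(5+\frac52)^2<64$. Apply Lemma \ref{lem:lip} with $c_k=8t_k$ and $u_k=h_k/c_k$, using (\ref{eq:dec}) and $\sum_{t_k\le2\sigma}t_k^2\le\frac{16}3\sigma^2$.
\end{proof}

\subsection{The logarithmic gap}

\begin{theorem}\label{thm:two}
Let $M$ be a flat domain, $f\in C^1(\overline M)$, and let $\sigma>0$ be continuous on $\overline M$ and satisfy (\ref{eq:H}). Put $\Lambda=\max\sigma/\min\sigma$.
\begin{enumerate}
\item The function $C(1+\log\Lambda)\,\sigma^2$ is attainable.
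\item If $M$ is an interval and $f$ is monotone, then $C\sigma^2$ is attainable.
\item For every integer $m\ge1000$ there is such a pair $(f,\sigma)$ on the circle, with $f$ smooth and $\Lambda\le2^m$, for which $\frac m{1000}\sigma^2$ is not attainable.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) is Proposition \ref{prop:weights} with $a_k=1/(K+1)$. Part (2) follows from Proposition \ref{prop:one}, since (\ref{eq:H}) and (\ref{eq:H1}) coincide for monotone $f$. For (3) we take the Weierstrass sum
\[
f(x)=\sum_{j=0}^{m-1}2^{-j}\sin^2(\pi4^jx),\qquad Z_k=4^{-k}\Z/\Z\quad(0\le k\le m).
\]
The quotient $q(x,y)=|f(x)-f(y)|/|x-y|$, extended by $|f'|$ on the diagonal, is continuous and smaller than $\pi2^m$. On $Z_k$ the terms with $j\ge k$ vanish together with their derivatives, so $q<\pi2^k$ on $Z_k\times Z_k$. Choose $\eps>0$ such that, for each $k$, we have $q(x,y)<4\cdot2^k$ whenever $x,y$ lie within $\eps$ of $Z_k$. Put
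\[
\sigma=4\min\Big(2^m,\ \min_k\big(2^k+2^m\eps^{-1}\dist(\cdot,Z_k)\big)\Big).
\]
If $\sigma(x)<4\cdot2^m$, then $x$ lies within $\eps$ of some $Z_k$ with $4\cdot2^k\le\sigma(x)$. As the sets $Z_k$ increase, $q(x,y)\le\max(\sigma(x),\sigma(y))$ for all $x,y$. So (\ref{eq:H}) holds, $\Lambda\le2^m$, and $\sigma\le4\cdot2^k$ on $Z_k$.

Let $1\le k\le m$, $x\in Z_{k-1}$ and $h=\frac124^{1-k}$, so that $x,x+h,x+2h\in Z_k$. Consider $2f(x+h)-f(x)-f(x+2h)$. The term $j=k-1$ contributes $2\cdot2^{1-k}$. The terms $j<k-1$ contribute in absolute value at most
\[
h^2\sum_{j<k-1}2\pi^28^j\le\frac{\pi^2}{14}2^{1-k}<2^{1-k}.
\]
Thus a Lipschitz function which equals $f$ on $Z_k$ has variation at least $2^{1-k}$ on each of the $4^{k-1}$ arcs $[x,x+2h]$. Its Dirichlet integral is therefore at least $4^{k-1}$.

Suppose that $L\sigma^2$ is attainable, with $L\ge1$. Since $|f|\le2$, we have $W\le20L4^k$ on $Z_k$. So $f_v=f$ on $Z_k$ for $v\ge20L4^k$, and (\ref{eq:curve}) gives
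\[
8\ge\sum_{k=1}^m4^{k-1}\int_{20L4^k}^{20L4^{k+1}}\frac{dv}{v^2}=\frac{3m}{320L}.
\]
Hence $L>m/1000$.
\end{proof}

\begin{remark}
Part (2) covers unbiased estimation of a real parameter. Let $I(\theta)$ and $\sigma(\theta)$ be continuous and positive on $[a,b]$, and assume that
\[
\theta'-\theta\le(\sigma(\theta)+\sigma(\theta'))\int_\theta^{\theta'}\sqrt I\qquad\text{for all }\theta<\theta' .
\]
Passing to arc length and using Remark \ref{rem:equal}, we obtain a model on $(a,b)$ with Fisher information $I$ in which $\theta$ has an unbiased estimator of variance at most $C\sigma^2$.
\end{remark}

\begin{corollary}\label{cor:N}
For all $N,L\ge1$ there are a smooth $f$ and a continuous $V>0$ on the circle with the following properties. For any $N$ points, some attainable function is at most $V$ at these points. However, $LV$ is not attainable.
\end{corollary}

\begin{proof}
Take $(f,\sigma)$ from Theorem \ref{thm:two}(3). Given $x_1,\dots,x_N$, let $k_i$ be the largest $k\le K$ with $t_k\le2\sigma(x_i)$, and put $a_k=\frac1{3N}\sum_i2^{-|k-k_i|}$. Then $\sum a_k\le1$ and
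\[
\sum_{k\le k_i}t_k^2/a_k\le6Nt_{k_i}^2\le24N\sigma(x_i)^2 .
\]
By Proposition \ref{prop:weights}, $V=CN\sigma^2$ has the first property. It has the second one if $m$ is large.
\end{proof}

\section{The average variance}\label{sec:average}

In this section $M=\T^n$, so that Lebesgue measure is the Jeffreys prior of $\g$. We find the largest possible gap in the averaged Cram\'er-Rao inequality. Afterwards we compare our results with the literature.

\subsection{A dichotomy between one and several parameters}

For $f\in C^1(\T^n)$ let
\[
R(f):=\inf\int_{\T^n}\Var_\xi T\,d\xi .
\]
The infimum is over all $2$-integrable models with $\g^\pb\le\g$ and all statistics $T$ with mean $f$ and bounded variance. The integrand is measurable, as $\E_\xi T^2$ is lower semicontinuous. By (\ref{eq:CR}), $R(f)\ge\|\nabla f\|_2^2$. The Lorentz norm of a function on a probability space is
\[
\|h\|_{2,1}:=\int_0^1h^*(s)\frac{ds}{\sqrt s}=2\int_0^\infty|\{|h|>t\}|^{1/2}dt .
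\]

\begin{theorem}\label{thm:average}
\begin{enumerate}
\item For all $f\in C^1(\T)$ we have $R(f)\le C\|f'\|_2^2$.
\item For all $n$ and all $f\in C^1(\T^n)$ we have $R(f)\le C\|\nabla f\|_{2,1}^2$.
\item Let $n\ge2$. For every bounded nonincreasing $\beta:(0,1]\to[0,\infty)$ there is $f\in C^\infty(\T^n)$ with $|\nabla f|^*\le\beta$ and $R(f)\ge C^{-1}\|\beta\|_{2,1}^2$.
\end{enumerate}
In particular, $R(f)/\|\nabla f\|_2^2$ is bounded over the nonconstant smooth functions on $\T^n$ if and only if $n=1$.
\end{theorem}

\begin{proof}
The last claim follows from (1) and (3). Indeed, $\beta(s)=\min(s^{-1/2},\Lambda)$ has $\|\beta\|_2^2=1+2\log\Lambda$ and $\|\beta\|_{2,1}=2+2\log\Lambda$ for $\Lambda\ge1$.

In (1) and (2) we may assume that $f$ is not constant. We use the maximal ergodic inequality \cite{Wiener1939}: for $1<p<\infty$ and $z\in\R^n$, the operator
\[
\mathcal M_zh(x)=\sup_{r>0}\int_0^1|h(x+trz)|\,dt
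\]
is bounded on $L^p(\T^n)$ by a constant depending only on $p$. Note that $\mathcal M_z$ preserves moduli of continuity.

1. The function $\sigma=\mathcal M_1f'$ is continuous and positive and satisfies (\ref{eq:H1}). Proposition \ref{prop:one} gives $R(f)\le C\|\sigma\|_2^2\le C\|f'\|_2^2$.

2. Let $Z$ be a standard Gaussian vector in $\R^n$ and put $\sigma=2\,\E\,\mathcal M_Z\la\nabla f,Z\ra$. This function is continuous, and $\E|f(x+rZ)-f(x)|\le r\sigma(x)/2$ for all $r>0$. In particular $\sigma>0$. For $x,y\in\R^n$ at distance $r$, the minimum of the densities of $x+rZ$ and $y+rZ$ has integral $\mathbb P(|Z_1|\ge\frac12)>\frac12$. Integrating $|f(x)-f(y)|\le|f(x)-f(\cdot)|+|f(\cdot)-f(y)|$ against this minimum gives (\ref{eq:H}).

Write $\nabla f=|\nabla f|\,e$ with a measurable unit vector field $e$. The sublinear operator $h\mapsto\E\,\mathcal M_Z(h\la e,Z\ra)$ is bounded on $L^{3/2}$ and on $L^3$ with absolute constants, because $\E\|h\la e,Z\ra\|_p^p=\E|Z_1|^p\,\|h\|_p^p$. By the Marcinkiewicz theorem for Lorentz spaces \cite[Chapter 4]{BS1988}, it is bounded on $L^{2,1}$ with an absolute constant. Hence $\|\sigma\|_{2,1}\le C\|\nabla f\|_{2,1}$.

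Now apply Proposition \ref{prop:weights} with $a_k$ proportional to $t_k|\{2\sigma\ge t_k\}|^{1/2}$ and $\sum a_k=1$. We obtain
\[
R(f)\le\int U_a=810\Big(\sum_kt_k|\{2\sigma\ge t_k\}|^{1/2}\Big)^2\le C\|\sigma\|_{2,1}^2 .
\]

3. We let $f$ oscillate in the first coordinate, at many scales, on nested families of strips. On a circle which lies in all the strips, these scales have to share the right hand side of (\ref{eq:curve}). We may assume $\beta\ne0$.

\emph{Step 1: the levels.} Let $b_j=\beta(4^{-j})$ for $j\ge0$, and $b_{-1}=0$. Then $\Sigma:=\sum_j2^{-j}b_j$ is finite and at least $\frac12\|\beta\|_{2,1}$. The indices with $b_j\le\frac32b_{j-1}$ contribute at most $\frac34\Sigma$. Split the other indices into ten classes by taking every tenth one, and keep a large finite part of the class with the largest contribution. Since $(3/2)^{10}>50$, we obtain $j_1<\dots<j_K$ such that $s_k:=b_{j_k}/3>0$ and $m_k:=4^{-j_k-1}$ satisfy
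\begin{equation}\label{eq:levels}
s_{k+1}\ge50s_k,\qquad m_{k+1}\le m_k/4,\qquad B:=\sum_{k=1}^Ks_k\sqrt{m_k}\ge C^{-1}\|\beta\|_{2,1}.
\end{equation}
Put $v_*=20B^2/m_K$.

\emph{Step 2: the function.} We use coordinates $(x,y,z)\in\T\times\T\times\T^{n-2}$. Start with $\Gamma_0=[0,1]$, $m_0=\eta_0=1$ and $\alpha_0=B/10$. For $k=1,\dots,K$ do the following.
\begin{itemize}
\item Divide each interval of $\Gamma_{k-1}$ into finitely many intervals of length at most $\eta_{k-1}$. In each of them keep a closed subinterval of relative length $m_k/m_{k-1}$. These subintervals form $\Gamma_k\subset\T$, and $|\Gamma_k|=m_k$.
\item Choose a smooth $\chi_k:\T\to[0,1]$ with $\chi_k=1$ on $\Gamma_k$ and $|\supp\chi_k|\le2m_k$.
\item Choose an integer $N_k$ so large that $\alpha_k:=s_k/(2\pi N_k)\le\alpha_{k-1}/50$ and that $h_k:=\alpha_k\chi_k(y)\sin(2\pi N_kx)$ satisfies $|\nabla h_k|\le2s_k$.
\item Put $\eta_k=\alpha_k/(20\sqrt{2v_*})$.
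\end{itemize}
Let $f=\sum_kh_k$. Then $|f|\le B/490$. For $k<K$, the union of the supports of the $h_i$ with $i>k$ has measure at most $\frac83m_{k+1}<4^{-j_{k+1}}$, and for $k=K$ it is empty. Outside this union, $|\nabla f|\le3s_k=\beta(4^{-j_k})$ if $k\ge1$, and $\nabla f=0$ if $k=0$. Therefore $|\nabla f|^*\le\beta$.

\emph{Step 3: one scale.} Consider any model with $\g^\pb\le\g$ and any statistic $T$ with mean $f$ and finite variance. Let $W$ and $f_v$ be as in Theorem \ref{thm:multi}. We shall prove that
\begin{equation}\label{eq:goal}
\int W\ge2\cdot10^{-5}B^2 .
\end{equation}
Since $f^2\le10^{-5}B^2$, this gives $R(f)\ge10^{-5}B^2$, and (3) follows from (\ref{eq:levels}).

We may assume $\int W\le B^2$. Then $w_k:=W^*(m_k/10)\le v_*/2$ by Markov's inequality. Let $\nu$ be the uniform probability measure on $\T\times\Gamma_K\times\T^{n-2}$, and let $\mathcal D(v)=\int|\partial_xf_v|^2d\nu$. Averaging (\ref{eq:curve}) over circles in the $x$-direction gives
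\begin{equation}\label{eq:budget}
\int_0^\infty\mathcal D(v)\,v^{-2}dv\le8 .
\end{equation}
We claim that
\begin{equation}\label{eq:scale}
\mathcal D(v)\ge s_k^2/100\qquad\text{for }w_k<v\le v_* .
\end{equation}

For $k<K$, all intervals into which $\Gamma_k$ was divided contain the same proportion of $\Gamma_K$. So there are random points $y$, uniform on $\Gamma_k$, and $y'$, uniform on $\Gamma_K$, with $|y-y'|\le\eta_k$. For $k=K$ take $y'=y$. Let $(x,z)$ be uniform and independent of them, and put $\ell=1/(2N_k)=\pi\alpha_k/s_k$. Since $|\{W>v\}|\le m_k/10$, the event
\[
|\sin(2\pi N_kx)|\ge\tfrac12,\qquad W(x,y,z)\le v,\qquad W(x+\ell,y,z)\le v
\]
has probability at least $\frac23-\frac2{10}>\frac25$.

On this event, $f_v=f$ at the points $(x,y,z)$ and $(x+\ell,y,z)$. Between them, $h_k$ changes by at least $\alpha_k$. The terms $h_i$ with $i<k$ change in total by at most $\ell\sum_{i<k}s_i\le\pi\alpha_k/49$, and those with $i>k$ by at most $2\alpha_k/49$. Replacing $y$ by $y'$ changes each of the two values of $f_v$ by at most $\sqrt{2v}\,\eta_k\le\alpha_k/20$. Hence, on this event,
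\[
|f_v(x+\ell,y',z)-f_v(x,y',z)|\ge\frac{\alpha_k}2=\frac{\ell s_k}{2\pi}.
\]
The mean square of the left hand side is at most $\ell^2\mathcal D(v)$. So $\mathcal D(v)\ge\frac25s_k^2/(4\pi^2)$, which proves (\ref{eq:scale}).

\emph{Step 4: summation.} Since the $s_k$ grow geometrically, (\ref{eq:scale}) implies that $\mathcal D(v)\ge\frac1{200}\sum_{k:\,w_k<v}s_k^2$ for $v\le v_*$. By (\ref{eq:budget}), all $w_k$ are positive and
\[
8\ge\frac1{200}\sum_ks_k^2\Big(\frac1{w_k}-\frac1{v_*}\Big)\ge\frac1{400}\sum_k\frac{s_k^2}{w_k}.
\]
On the other hand, with $m_{K+1}=0$,
\[
\int W\ge\sum_kw_k\frac{m_k-m_{k+1}}{10}\ge\frac3{40}\sum_kw_km_k .
\]
The Cauchy-Schwarz inequality now gives
\[
B^2\le\sum_k\frac{s_k^2}{w_k}\cdot\sum_kw_km_k\le3200\cdot\frac{40}3\int W .
\]
This proves (\ref{eq:goal}) and the theorem.
\end{proof}

\begin{remark}
The function $\sigma$ in the proof of (2) satisfies (\ref{eq:H}), and the same estimate with $p=2$ gives $\|\sigma\|_2\le C\|\nabla f\|_2$. So $V=4\sigma^2$ obeys (\ref{eq:tan}) and has average at most $C\|\nabla f\|_2^2$. The lower bound (3) therefore cannot be derived from the two-point inequality.
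\end{remark}

\subsection{Comparison with other variance bounds}\label{subs:compare}

For a \emph{fixed} model, Barankin \cite{Barankin1949} determined the least variance of an unbiased estimator at one parameter, and Le Cam \cite{LeCam} extended this approach to the minimax variance. These results, the many-point inequalities of Derumigny and Schmidt-Hieber \cite[Theorem 2.5]{DS2020}, and the curvature corrections of Krishnan \cite{Krishnan2025} use data such as likelihood ratios, Hellinger affinities or higher derivatives. The Fisher metric does not determine such data.

The closest result that we know is Nishiyama's theorem \cite{Nishiyama2020}. It gives the least Hellinger distance between two laws with prescribed means and variances, and so solves the analogue of our problem exactly for a parameter set of two points. Theorem \ref{thm:main} treats a whole parameter manifold of small diameter, at the price of a constant. Theorem \ref{thm:two}(3) and Corollary \ref{cor:N} show that this problem does not reduce to two points, or to any fixed number of them. The realization of a prescribed metric by a model, without a condition on estimators, is studied in \cite{Le2005, CMS2015}.

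Several of our tools are borrowed. Lipschitz extension from the sublevel sets of a gradient is standard in the theory of Sobolev spaces, see \cite{Hajlasz1996}. Families of Lipschitz extensions are also used to design private mechanisms \cite{RS2016}. The choice of the sets $E_{k,Q}$ is the usual passage from a Carleson family to a sparse one \cite{LN2019}. The use of Gaussian smoothing to obtain (\ref{eq:H}) with dimension-free bounds is an idea of Ambrosio, Bru\`e and Trevisan \cite{ABT2017}.

\subsection{Conclusion}

We have obtained the following answers to the question of how far (\ref{eq:CR}) can be improved in terms of the Fisher metric and the mean.
\begin{enumerate}
\item For diameter at most $\pi/2$, the multiscale inequality is the final improvement, up to an absolute factor, among all models with Fisher metric at most $\g$. This includes singular metrics.
\item On flat domains, with $f\in C^1$ and continuous positive variance bounds, the two-point inequality loses at most a logarithm. This loss occurs on the circle.
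\item On $\T^n$, the averaged Cram\'er-Rao bound is sharp up to a constant for $n=1$. For $n\ge2$ the worst case is governed by the $L^{2,1}$-norm of the gradient.
\end{enumerate}
We have not optimized the constants. For vector valued features, Theorem \ref{thm:multi} applies to every coordinate, but we do not prove a converse for the full covariance form.

\end{document}
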